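# Optimal Allocation with Nonnegative Quadratic Utility Functions: A Cube-Root Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the allocation of items to $m$ bidders with quadratic utility functions, assuming only that no bundle has negative utility. A bidder may thus have both substitutes and complements, and need not be monotone. We give a randomized polynomial-time algorithm with approximation ratio $\Omega(m^{-1/3})$, independent of the number of items. Under an average-case hypothesis on planted constraint satisfaction problems, this ratio is best possible up to a factor $O((\log m)^{1/3})$. For convex quadratic utility functions, we give a randomized $\Omega(1/\log m)$-approximation algorithm and show that improving it by more than a constant factor is NP-hard.

**Keywords:** Combinatorial optimization, allocation problem, combinatorial auction, quadratic function, semidefinite programming, planted constraint satisfaction

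## 1. Introduction

This paper concerns the *optimal allocation problem* in combinatorial auctions. We are given a set $V$ of $n$ items, a set $M=\{1,\dots,m\}$ of $m\ge2$ bidders, and a utility function $f_i$ for each bidder. The task is:

$$\text{Maximize } \sum_{i\in M} f_i(S_i)\quad\text{subject to}\quad (S_1,\dots,S_m)\text{ is a partition of }V.$$

We call the objective value the *welfare* and denote its maximum by OPT. An *$\alpha$-approximation algorithm* runs in polynomial time and returns a partition of welfare at least $\alpha\cdot\mathrm{OPT}$, in expectation if it is randomized.

A utility function is *quadratic* if it has the form

$$f_i(X)=\sum_{u,v\in X,\ u<v}a_i(u,v)+\sum_{v\in X}b_i(v)\qquad(X\subseteq V).\tag{1.1}$$

The coefficients are rational and given explicitly. A negative $a_i(u,v)$ makes $u$ and $v$ substitutes, and a positive one makes them complements.

Shioura and Suzuki [16] define a quadratic utility function as a function of the form (1.1) with nonnegative values. Their algorithms treat monotone functions whose coefficients $a_i(u,v)$ all have the same sign. Their approximation-preserving reduction from the max cut problem, however, uses functions that are nonnegative without being monotone. This suggests the following question.

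> How well can the optimal allocation be approximated if the only assumption is that $f_i(X)\ge0$ for all $i$ and $X$?

We denote this problem by (NONNEG). Nonnegativity is a promise on the input, and our algorithms do not test it.

We also consider a subclass. A quadratic utility function is *convex* if $f(X)=|\sum_{v\in X}c_v|^2$ for some Euclidean vectors $c_v$. Equivalently, the matrix with diagonal entries $b(v)$ and off-diagonal entries $a(u,v)/2$ is positive semidefinite. An example is $(|X\cap A|-|X\cap B|)^2$, the utility of a bidder who gains by specializing in one of two incompatible product lines $A$ and $B$. We denote the problem with convex utility functions by (CONV).

Our aim is to determine how the best ratio for these two problems depends on $m$.

### 1.1. Previous results

Allocation with quadratic utility functions was introduced, and shown to be NP-hard, in [5, 6]. Constant ratios are known under further assumptions.

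For monotone quadratic functions, Shioura and Suzuki [16] obtain $0.874$ for two submodular bidders and $1/2$ for any number of supermodular bidders. Abraham et al. [1] obtain $1/r$ for polynomials of degree $r$ with nonnegative coefficients. Feige et al. [8] obtain $1/3$ for all monotone quadratic functions, given a demand oracle. Nonnegative submodular functions admit a constant ratio without monotonicity [9]. So does kernel clustering [12], which includes the case where all bidders share one convex function whose vectors $c_v$ sum to zero.

For (NONNEG), a ratio $\Omega(1/m)$ follows by optimizing for a single bidder with the algorithmic Grothendieck inequality of Alon and Naor [2]. We know of no better earlier guarantee in terms of $m$.

The closest work in technique is by Bhaskara et al. [3]. They maximize the ratio of one quadratic form to $\sum_v x(v)^2$ over $\{-1,0,1\}^n$, within a factor $\tilde O(n^{1/3})$ in general and $O(\log^2 n)$ for positive semidefinite forms. Their bounds depend on the number of variables. As in our problem, the difficulty comes from vectors of very different lengths in a semidefinite relaxation.

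### 1.2. Our results

Table 1 lists the results. The algorithms are randomized and run in time polynomial in the input size, with $m$ part of the input. The hardness results hold for every sufficiently large fixed $m$, with an absolute constant $C$.

**Table 1: Summary of Our Results**

| type of utility function | achievable ratio | ratio that is hard to achieve |
|---|---|---|
| nonnegative | $\Omega(m^{-1/3})$ | $C(\log m/m)^{1/3}$ (under Hypothesis 3.1); $C/\log m$ (NP-hard) |
| convex | $\Omega(1/\log m)$ | $C/\log m$ (NP-hard) |

The main result is the algorithm for (NONNEG). It solves a semidefinite program in which no bidder may hold more than a $1/k$ share of any item. This program can be rounded with loss $O(\sqrt{m/k})$. It is not a relaxation, but the bidder–item pairs at which the cap is nearly attained locate everything that it misses. Nonnegativity lets us recover that part with loss $O(k)$. The two losses balance at $k\approx m^{1/3}$.

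We then show that the exponent $1/3$ is optimal, assuming that planted constraint satisfaction problems with pairwise uniform planting are hard to detect. This hypothesis is unproved and is stronger than $\mathrm P\ne\mathrm{NP}$. Our worst-case bound comes from (CONV), whose best ratio is $\Theta(1/\log m)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, nonnegativity alone does not permit a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several ingredients are borrowed. The truncation argument in Theorem 2.4 adapts one of Alon and Naor [2]. Deriving hardness from random constraint satisfaction goes back to Feige [7], and is used for quadratic ratios in [3]. The subspace in Section 4.1 comes from [4, 11]. Grouping variables by magnitude, as in Section 4.2, appears in [3].

Section 2 develops the rounding tools. Sections 3 and 4 treat (NONNEG) and (CONV), respectively.

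## 2. Properties of Nonnegative Quadratic Utility Functions

Put $a_i(v,u)=a_i(u,v)$ and $a_i(v,v)=0$. For $x,y\in\mathbb R^V$, define

$$B_i(x,y)=\sum_{u,v\in V}a_i(u,v)x(u)y(v),\qquad \varphi_i(x)=b_i\cdot x+\tfrac12B_i(x,x).$$

We write $\chi_X$ for the characteristic vector of $X$, and $B_i(X,Y)$ for $B_i(\chi_X,\chi_Y)$. Then $f_i(X)=\varphi_i(\chi_X)$ and

$$\varphi_i(x+y)=\varphi_i(x)+\varphi_i(y)+B_i(x,y).\tag{2.1}$$

For $x\in[0,1]^V$, the value $\varphi_i(x)$ is the expected utility of a set containing each $v$ independently with probability $x(v)$. Hence $\varphi_i\ge0$ on $[0,1]^V$. Also $b_i(v)=f_i(\{v\})\ge0$.

A *fractional allocation* is a family of nonnegative vectors $(x_i)_{i\in M}$ with $\sum_i x_i(v)\le1$ for all $v$. Its *value* is $\sum_i\varphi_i(x_i)$.

**Lemma 2.1.** *From a fractional allocation of value $W$, we can compute a partition of welfare at least $W/2$ in polynomial time.*

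*Proof.* For each $v$, the value is an affine function of $(x_i(v))_{i\in M}$. We can therefore make the allocation integral, one item at a time, without decreasing its value. Give all unassigned items to a bidder of least utility. That bidder's new utility is nonnegative, and the others retain a total of at least $(1-1/m)W$. □

Let $\beta=\sum_{v\in V}\max_i b_i(v)$.

**Lemma 2.2.** *A partition of welfare at least $\beta/8$ can be computed in polynomial time.*

*Proof.* Take a partition $(S_i)$ with $\sum_i b_i(S_i)=\beta$. We have $4\varphi_i(\chi_{S_i}/2)=f_i(S_i)+b_i(S_i)\ge b_i(S_i)$. Apply Lemma 2.1 to $(\chi_{S_i}/2)_i$. □

The next lemma allows us to work with signed vectors.

**Lemma 2.3.** *Let $x_i,y_i\in\mathbb R^V$ satisfy $\sum_i|x_i(v)|\le1$ and $\sum_i|y_i(v)|\le1$ for all $v$. A partition of welfare at least $\frac1{48}\sum_iB_i(x_i,y_i)$ can be computed in polynomial time.*

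*Proof.* For $x,y\in[0,1]^V$, equation (2.1) and nonnegativity give

$$B_i(x,y)\le4\varphi_i\big(\tfrac{x+y}2\big),\qquad -B_i(x,y)\le4\varphi_i\big(\tfrac x2\big)+4\varphi_i\big(\tfrac y2\big).$$

Split $x_i=x_i^+-x_i^-$ and $y_i=y_i^+-y_i^-$ into positive and negative parts, and expand $B_i(x_i,y_i)$. It follows that $\sum_iB_i(x_i,y_i)$ is at most four times the total value of the six fractional allocations

$$\tfrac12(x^++y^+),\quad \tfrac12(x^-+y^-),\quad \tfrac12x^+,\quad\tfrac12x^-,\quad\tfrac12y^+,\quad\tfrac12y^-.$$

Apply Lemma 2.1 to the best of them. □

For $\rho\in\mathbb R_+^V$, define

$$\gamma_i(\rho)=\max\Big\{\sum_{u,v\in V}a_i(u,v)\langle s_u,t_v\rangle\ \Big|\ |s_v|^2\le\rho(v),\ |t_v|^2\le\rho(v)\ \ (v\in V)\Big\}.$$

Here $s_v,t_v$ range over a real Hilbert space; dimension $2n$ suffices. This is a semidefinite program. Its value is at least $|a_i(u,v)|\sqrt{\rho(u)\rho(v)}$ for all $u,v$, so it can be solved to any inverse-polynomial relative error in polynomial time.

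Scaling, negating and concatenating vectors give the following facts.

- **(G1)** For $c\ge0$, we have $\gamma_i(c\rho)=c\gamma_i(\rho)$ and $\gamma_i(\rho+\rho')\ge\gamma_i(\rho)+\gamma_i(\rho')$.
- **(G2)** If $|s_v|\le c\sqrt{\rho(v)}$ and $|t_v|\le c'\sqrt{\rho(v)}$ for all $v$, then $\big|\sum_{u,v}a_i(u,v)\langle s_u,t_v\rangle\big|\le cc'\gamma_i(\rho)$. In particular, $B_i(X,Y)\le\gamma_i(\chi_Z)$ whenever $X,Y\subseteq Z$.

Both of our algorithms use the following rounding theorem. It requires the supply constraints to hold only in expectation.

**Theorem 2.4.** *For each $i\in M$, let $\rho_i\in[0,1]^V$ be a random vector with an explicitly given finite distribution, and suppose that*

$$\sum_{i\in M}\mathrm E\sqrt{\rho_i(v)}\le1\qquad(v\in V).\tag{2.2}$$

*A randomized polynomial-time algorithm finds a partition of expected welfare at least $c_0\sum_i\mathrm E\,\gamma_i(\rho_i)$, where $c_0=1/(4\cdot48^3)$.*

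*Proof.* Draw the vectors $\rho_i$ independently. From $\rho_i$, compute feasible vectors $s_{i,v},t_{i,v}\in\mathbb R^{2n}$ of objective value at least $\frac34\gamma_i(\rho_i)$. Draw independent uniform $g_i\in\{-1,1\}^{2n}$, and put

$$x_i(v)=\langle g_i,s_{i,v}\rangle,\qquad y_i(v)=\langle g_i,t_{i,v}\rangle.$$

Let $x_i'(v)=x_i(v)$ if $\sum_j|x_j(v)|\le48$, and $x_i'(v)=0$ otherwise. Define $y_i'$ from the $y_j$ in the same way. The algorithm applies Lemma 2.3 to $x'/48$ and $y'/48$.

Fix $i$ and condition on $\rho_i$. Then $\mathrm E\,B_i(x_i,y_i)\ge\frac34\gamma_i(\rho_i)$. We also have $\mathrm E\,x_i(v)^2\le\rho_i(v)$ and $\mathrm E\,x_i(v)^4\le3\rho_i(v)^2$. The Cauchy–Schwarz inequality gives $\mathrm E|x_i(v)|^3\le\sqrt3\,\rho_i(v)^{3/2}\le2\rho_i(v)$.

For $j\neq i$, the variable $x_j(v)$ is independent of $x_i(v)$, and $\mathrm E|x_j(v)|\le\mathrm E\sqrt{\rho_j(v)}$. By (2.2),

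$$\mathrm E\big(x_i(v)-x_i'(v)\big)^2\le\frac1{48}\,\mathrm E\Big[x_i(v)^2\sum_j|x_j(v)|\Big]\le\frac{2\rho_i(v)+\rho_i(v)}{48}=\frac{\rho_i(v)}{16}.$$

The same bound holds for $y_i$. Now write

$$B_i(x_i,y_i)-B_i(x_i',y_i')=B_i(x_i-x_i',\,y_i)+B_i(x_i',\,y_i-y_i').$$

Regard the random variables as vectors in $L^2$ of the conditional probability space. By (G2), each term on the right has expectation at most $\frac14\gamma_i(\rho_i)$. Hence $\mathrm E\,B_i(x_i',y_i')\ge\frac14\gamma_i(\rho_i)$. Averaging over $\rho_i$, summing over $i$ and using Lemma 2.3 proves the claim. □

## 3. Results for Nonnegative Utility Functions

### 3.1. Hardness

We first state the hypothesis. Consider $N$ variables over $\mathbb Z_q$. A *literal* is a pair $(j,r)\in L=\{1,\dots,N\}\times\mathbb Z_q$. It is *true* under an assignment $\sigma$ if $\sigma(j)=r$. A *clause* is a $d$-tuple of literals.

Given a distribution $Q$ on $\mathbb Z_q^d$, we generate $\Delta N$ clauses in one of two ways.

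- In the *null model*, all literals are independent and uniform.
- In the *planted model*, a uniform assignment $\sigma$ is drawn first. Each clause is then independently $((j_1,\sigma(j_1)+z_1),\dots,(j_d,\sigma(j_d)+z_d))$, where $j_1,\dots,j_d$ are independent uniform variables and $z\sim Q$.

We call $Q$ *pairwise uniform* if each pair of its coordinates is uniform on $\mathbb Z_q^2$.

**Hypothesis 3.1.** *Fix $q,d,\Delta$ and a rational, pairwise uniform $Q$ with full support. No randomized polynomial-time algorithm identifies the model with probability tending to $1$ in both models as $N\to\infty$.*

This is a case of the hardness prediction of Krzakala and Zdeborová [14], formulated for general planted problems by Liu et al. [15]. Supporting lower bounds are known for statistical algorithms when $q=2$ [10], and for sum-of-squares refutation over every alphabet [13]. We need the hypothesis only for the following distributions.

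For an integer $q\ge8$, put

$$K=\lceil3q\ln q\rceil,\quad d=qK+1,\quad m=2q(d-K),\quad\lambda=4K,\quad\theta=\lambda q/m,\quad\Delta=8qd^{16}.$$

These parameters satisfy

$$d\le2qK,\qquad d\le q^3,\qquad\theta\ge1/d,\qquad d/m\le\theta/2.\tag{3.1}$$

Let $Q$ be the mixture of three types:

- **Type I**, with probability $1/m$: $z=0$.
- **Type II**, with probability $1/2-1/m$: $z$ is uniform among the vectors with exactly $K$ zeros.
- **Type III**, with probability $1/2$: $z$ is uniform.

Clearly $Q$ has full support. To check pairwise uniformity, condition on type I or II, and let $Z$ be the number of zeros. Then $Z=d$ with probability $1/(q(d-K))$, and $Z=K$ otherwise. Therefore

$$\mathrm E\,Z=K+\frac1q=\frac dq,\qquad \mathrm E\,Z(Z-1)=K(K-1)+\frac{d+K-1}q=\frac{d(d-1)}{q^2}.$$

By symmetry, the events $z_j=0$ are pairwise independent and have probability $1/q$. Given the positions of the zeros, the other coordinates are independent uniform nonzero elements. Hence $Q$ is pairwise uniform. The null model is the one in which every clause has type III.

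Let $\mathcal C$ index the clauses. For $X\subseteq L$ and $c\in\mathcal C$, put

$$\xi(X)=\frac{|X|}{qN},\qquad D_c(X)=(\text{number of positions of }c\text{ holding a literal of }X)-d\,\xi(X).$$

We write $t_+=\max\{t,0\}$.

**Lemma 3.2.** *With probability tending to $1$, the following hold for all $X\subseteq L$.*

(i) *In either model, $\frac1{|\mathcal C|}\sum_c(-D_c(X)-\lambda)_+\le\theta\,\xi(X)$.*

(ii) *In the null model, $\frac1{|\mathcal C|}\sum_c(D_c(X)-\lambda)_+\le\theta\,\xi(X)$.*

*Proof.* Condition on $\sigma$, so that the clauses are independent. Fix a nonempty $X$ and write $\xi=\xi(X)$.

We first consider the case $\xi\ge d^{-6}$. In a clause of type III, the literals are independent and $\mathrm E\,D_c(X)=0$. In a clause of type II, condition on the positions of the zeros; the literals are again independent. Let $\xi_1$ and $\xi_2$ be the densities of $X$ among the true and the false literals. Since $d\xi=(K+1/q)\xi_1+(d-K-1/q)\xi_2$, we get

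$$\mathrm E\,D_c(X)=K\xi_1+(d-K)\xi_2-d\xi=(\xi_2-\xi_1)/q\in[-1,1].$$

For both types, Hoeffding's inequality and (3.1) give

$$\Pr[\,|D_c(X)|>\lambda\,]\le2e^{-2(\lambda-1)^2/d}\le2e^{-9K/q}\le2q^{-27}\le d^{-8}/4.$$

As $|D_c(X)|\le d$, these types contribute at most $d^{-7}/4\le\theta\xi/4$ to the expectation of a summand in (i) or (ii). Type I occurs only in (i). It contributes at most $d\xi/m\le\theta\xi/2$, because $-D_c(X)\le d\xi$.

Each summand thus has expectation at most $3\theta\xi/4$ and lies in $[0,d]$. A violation requires the average to exceed its expectation by $d^{-7}/4$. By Hoeffding's inequality, this has probability at most $\exp(-\Delta N/(8d^{16}))=e^{-qN}$. A union bound over the $2^{qN}$ sets settles this case.

We next consider the case $\xi<d^{-6}$. Statement (i) holds because $-D_c(X)\le d\xi<\lambda$. In (ii), a clause contributes only if at least three of its positions hold literals of $X$. This has probability at most $(d\xi)^3$, and the contribution is at most $d$.

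A violation therefore needs more than $t=\xi\Delta N/d^2$ such clauses. With $s=|X|$, we have $t\ge3s$. By the Chernoff bound, the probability of a violation is at most

$$\big(e\Delta N(d\xi)^3/t\big)^t=(ed^5\xi^2)^t\le\xi^{3s}.$$

There are at most $(e/\xi)^s$ sets of size $s$. The total failure probability is at most $\sum_s\big(e(s/qN)^2\big)^s$, summed over $1\le s<qN/d^6$. Each term is at most $2^{-s}$ and tends to $0$ for fixed $s$, so the sum tends to $0$. □

We now construct an allocation instance with $m$ bidders. The bidders are the pairs $i=(g,h)$ with $g\in\{1,\dots,m/q\}$ and $h\in\mathbb Z_q$. There are two kinds of items:

- a *literal item* $(g,j,r)$ for each $g$ and each $(j,r)\in L$;
- a *clause item* for each tuple $\mathbf c=(c_i)_{i\in M}\in\mathcal C^M$.

For fixed $q$, the number of items is polynomial in $N$. For a bundle $S$ and a bidder $i=(g,h)$, let $X_i(S)=\{(j,r)\mid(g,j,r+h)\in S\}$, and let $Y(S)$ be the set of clause items in $S$. Define

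$$f_i(S)=\frac1{|\mathcal C|^m}\sum_{\mathbf c\in Y(S)}\big(D_{c_i}(X_i(S))+\lambda\big)+\theta\,\xi(X_i(S)).$$

This function has the form (1.1), since $D_c(X)$ is linear in $\chi_X$. Its first term is at least $-\frac1{|\mathcal C|}\sum_c(-D_c(X_i(S))-\lambda)_+$. Hence *all the $f_i$ are nonnegative whenever Lemma 3.2(i) holds*.

In the null model, we use $D+\lambda\le(D-\lambda)_++2\lambda$. Lemma 3.2(ii) gives

$$f_i(S)\le2\lambda\,|Y(S)|/|\mathcal C|^m+2\theta\,\xi(X_i(S)).$$

For disjoint bundles $S_i$, the densities $\xi(X_i(S_i))$ of the bidders sharing an index $g$ sum to at most $1$. Thus, with probability tending to $1$,

$$\mathrm{OPT}\le2\lambda+2\theta m/q=16K.\tag{3.2}$$

In the planted model, give the item $(g,j,r)$ to the bidder $(g,r-\sigma(j))$. Then every $X_i$ is the set $X^*$ of true literals. Every clause satisfies $D_c(X^*)\ge-d/q\ge-\lambda$. A clause of type I satisfies $D_c(X^*)=d-d/q\ge K(q-1)$.

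With probability tending to $1$, at least a $1/(2m)$ fraction of the clauses have type I. Give each clause item $\mathbf c$ to a bidder $i$ for whom $c_i$ has type I, if there is one, and to an arbitrary bidder otherwise. The first case covers a fraction at least $1-(1-\frac1{2m})^m>1/3$ of the clause items. Hence

$$\mathrm{OPT}\ge K(q-1)/3.\tag{3.3}$$

Suppose that (NONNEG) with $m$ bidders has an $\alpha$-approximation algorithm with $\alpha\ge96/(q-1)$. On a planted instance that is nonnegative and satisfies (3.3), one run returns welfare greater than $\alpha\,\mathrm{OPT}/2\ge16K$ with probability at least $\alpha/2$. Run the algorithm $N$ times, stopping each run at its time bound, and answer "planted" if some run exceeds $16K$. By (3.2), this contradicts Hypothesis 3.1.

Finally, $m=\Theta(q^3\log q)$. For other values of $m$, take the largest admissible $q$ and add bidders with zero utility. We have proved the following.

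**Theorem 3.3.** *Assume Hypothesis 3.1. There is a constant $C$ such that, for every sufficiently large fixed $m$, the problem* (NONNEG) *has no randomized $C(\log m/m)^{1/3}$-approximation algorithm.*

### 3.2. Approximation algorithm by a capped semidefinite program

For an integer $k$ with $1\le k\le m$, consider the program

$$\begin{aligned}(\mathrm P_k)\qquad\text{Maximize}\quad&\Gamma(\rho)=\sum_{i\in M}\gamma_i(\rho_i)\\ \text{subject to}\quad&\sum_{i\in M}\rho_i(v)\le1\quad(v\in V),\\&0\le\rho_i(v)\le1/k\quad(i\in M,\ v\in V).\end{aligned}$$

It is a semidefinite program in $\rho$ and the Gram matrices that define the $\gamma_i$. The point $\rho\equiv1/m$ is feasible, so the optimal value $\Gamma^*$ is at least $\max|a_i(u,v)|/m$. Hence this program, too, can be solved to any inverse-polynomial relative error.

The algorithm sets $k=\lceil m^{1/3}\rceil$ and proceeds as follows.

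**Step 1.** Compute a feasible $\rho$ with $\Gamma^*\le(1+\frac1{2k})\Gamma(\rho)$. Put $H_i=\{v\mid\rho_i(v)>\frac1{2k}\}$.

**Step 2.** Find disjoint sets $T_1,\dots,T_m$ maximizing $\sum_iB_i(H_i,T_i)$. This objective is linear: put $v$ in $T_i$ for an $i$ maximizing $\sum_{u\in H_i}a_i(u,v)$, provided that the maximum is positive. Let $U_i=H_i\cup T_i$.

**Step 3.** Output the best of the following three partitions:

- (a) the partition of Lemma 2.2;
- (b) the partition of Theorem 2.4, where bidder $i$ uses $\chi_{U_i}$ with probability $1/(2k)$ and the zero vector otherwise;
- (c) the partition of Theorem 2.4, where bidder $i$ uses $k\rho_i$ with probability $p=1/\lceil\sqrt{km}\,\rceil$ and the zero vector otherwise.

Each item lies in at most $2k-1$ of the sets $H_i$, and hence in at most $2k$ of the sets $U_i$. So (b) satisfies (2.2). For (c), we have $k\rho_i\in[0,1]^V$, and the Cauchy–Schwarz inequality gives $\sum_ip\sqrt{k\rho_i(v)}\le p\sqrt{km}\le1$.

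The expected welfares of the three partitions are therefore at least

$$\frac\beta8,\qquad\frac{c_0}{2k}\sum_i\gamma_i(\chi_{U_i}),\qquad\frac{c_0}2\sqrt{\frac km}\;\Gamma(\rho),\tag{3.4}$$

respectively. It remains to bound OPT in terms of these quantities. We first show that the caps cost little outside the sets $H_i$.

**Lemma 3.4.** *If $R_1,\dots,R_m$ are disjoint and $R_i\cap H_i=\emptyset$ for all $i$, then $\sum_i\gamma_i(\chi_{R_i})\le2\Gamma(\rho)$.*

*Proof.* Put $\varepsilon=1/(2k)$ and $\rho_i'=(1-\varepsilon)\rho_i+\varepsilon\chi_{R_i}$. Since $\rho_i(v)\le1/(2k)$ on $R_i$, the point $\rho'$ is feasible for $(\mathrm P_k)$. By (G1),

$$(1-\varepsilon)\Gamma(\rho)+\varepsilon\sum_i\gamma_i(\chi_{R_i})\le\Gamma(\rho')\le\Gamma^*\le(1+\varepsilon)\Gamma(\rho).$$

Rearranging gives the claim. □

An optimal bundle may also gain from interactions between its part inside $H_i$ and its part outside. Neither part is known. Nonnegativity lets us replace the inside part by the known set $H_i$, which makes the interaction linear in the outside part.

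**Lemma 3.5.** $\ \mathrm{OPT}\le(2k+1)\beta+2\sum_i\gamma_i(\chi_{U_i})+2\Gamma(\rho)$.

*Proof.* Let $(O_i)$ be an optimal partition. Put $P_i=O_i\cap H_i$, $P_i'=H_i\setminus O_i$ and $R_i=O_i\setminus H_i$. By (2.1),

$$\begin{aligned}f_i(O_i)&=f_i(P_i)+f_i(R_i)+B_i(P_i,R_i),\\ 0\le f_i(P_i'\cup R_i)&=f_i(P_i')+f_i(R_i)+B_i(P_i',R_i).\end{aligned}$$

Adding these relations and using (G2), we obtain

$$\begin{aligned}f_i(O_i)&\le f_i(P_i)+f_i(P_i')+2f_i(R_i)+B_i(H_i,R_i)\\&\le b_i(H_i)+2b_i(R_i)+\gamma_i(\chi_{U_i})+\gamma_i(\chi_{R_i})+B_i(H_i,R_i).\end{aligned}$$

Now sum over $i$. Since $b_i\ge0$, the linear terms total at most $(2k-1)\beta+2\beta$. Lemma 3.4 bounds $\sum_i\gamma_i(\chi_{R_i})$. Finally, the sets $R_i$ are disjoint, so Step 2 and (G2) give

$$\sum_iB_i(H_i,R_i)\le\sum_iB_i(H_i,T_i)\le\sum_i\gamma_i(\chi_{U_i}).\qquad\square$$

By (3.4) and Lemma 3.5, OPT is at most $O(k+\sqrt{m/k})=O(m^{1/3})$ times the expected welfare of the output. This proves the main result.

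**Theorem 3.6.** *The problem* (NONNEG) *has a randomized $\Omega(m^{-1/3})$-approximation algorithm.*

The theorem also covers the variant in which items may remain unassigned, by adding a bidder with zero utility.

Two questions remain open: whether the factor $(\log m)^{1/3}$ between Theorems 3.3 and 3.6 can be removed, and whether a polynomial bound as in Theorem 3.3 follows from a worst-case assumption.

## 4. Results for Convex Utility Functions

### 4.1. Hardness

We reduce from *smooth label cover*. An instance consists of a regular graph $(U,E)$ and a map $\pi_{eu}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $\sigma:U\to\{1,\dots,R\}$ *satisfies* $e=uu'$ if $\pi_{eu}(\sigma(u))=\pi_{eu'}(\sigma(u'))$.

**Theorem 4.1** ([11]; see [4, Theorem 2.1]). *For all $\zeta,\eta>0$ there are integers $R,R'$, and an integer $\tau$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies less than a $\zeta$ fraction (no-instances), even when:*

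(i) *for each vertex $u$ and labels $j\ne j'$, at most an $\eta$ fraction of the edges $e$ at $u$ have $\pi_{eu}(j)=\pi_{eu}(j')$;*

(ii) *every preimage $\pi_{eu}^{-1}(l)$ has at most $\tau$ elements;*

(iii) *every set of $\delta|U|$ vertices spans at least $(\delta^2/2)|E|$ edges.*

Equip $(\mathbb R^R)^U$ with the norm $\|h\|^2=\mathrm E_{u\in U}|h_u|^2$, and write $|\cdot|_4$ for the $\ell_4$-norm on $\mathbb R^R$. Let $\mathcal H$ be the subspace defined by

$$\sum_{j\in\pi_{eu}^{-1}(l)}h_u(j)=\sum_{j\in\pi_{eu'}^{-1}(l)}h_{u'}(j)\qquad(e=uu'\in E,\ 1\le l\le R').\tag{4.1}$$

If $\sigma$ satisfies all edges, then the family of standard basis vectors $(\mathbf e_{\sigma(u)})_{u\in U}$ lies in $\mathcal H$. The next lemma is contained in the soundness analysis of [4, Section 3]. We include its proof in the form we need.

**Lemma 4.2** (cf. [4]). *For every $\varepsilon\in(0,1)$, we can choose $\zeta$ and $\eta$ so that, in a no-instance, every $h\in\mathcal H$ with $\|h\|=1$ satisfies $\mathrm E_u|h_u|_4\le\varepsilon$.*

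*Proof.* Put $\kappa=\varepsilon/3$ and $\zeta=\kappa^{20}/64$, which determines $\tau$. Put $A=16\tau^2\kappa^{-8}$ and $\eta=\kappa^4/(4A^2)$. Suppose that $\mathrm E_u|h_u|_4>3\kappa$.

Let $U_0=\{u\mid |h_u|_4\ge\kappa,\ |h_u|\le1/\kappa\}$. Vertices with $|h_u|_4<\kappa$ contribute at most $\kappa$ to the expectation. So do those with $|h_u|>1/\kappa$, since they satisfy $|h_u|_4\le\kappa|h_u|^2$. Hence $|U_0|\ge\kappa^2|U|$.

For $u\in U_0$, the inequality $|h_u|_4^4\le|h_u|^2\max_jh_u(j)^2$ shows that some coordinate has absolute value at least $\kappa^3$. The set $\Lambda_u=\{j\mid|h_u(j)|\ge\kappa^3/(4\tau)\}$ has at most $A$ elements.

Call $e=uu'$ *good* if $u,u'\in U_0$ and its two maps are injective on $\Lambda_u$ and $\Lambda_{u'}$, respectively. By (i) and (iii), the fraction of good edges is at least $\kappa^4/2-\eta A^2=\kappa^4/4$.

On a good edge, take $j$ with $|h_u(j)|\ge\kappa^3$, and let $l=\pi_{eu}(j)$. By (ii), the left side of (4.1) has absolute value at least $3\kappa^3/4$. The right side has at most one term from $\Lambda_{u'}$, and its other terms total at most $\kappa^3/4$ in absolute value. So some $j'\in\pi_{eu'}^{-1}(l)$ has $|h_{u'}(j')|\ge\kappa^3/2$.

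Label each $u\in U_0$ independently and uniformly from the at most $4\kappa^{-8}$ coordinates with $|h_u(j)|\ge\kappa^3/2$. The expected fraction of satisfied edges is at least $(\kappa^4/4)(\kappa^8/4)^2=\zeta$, a contradiction. □

Let $m=4^\ell$, and apply Lemma 4.2 with $\varepsilon=1/(\ell m)$. For each *level* $r=1,\dots,\ell$, partition the bidders into groups of size $4^r$. Create an item $(G,u,z)$ for every group $G$ of every level, every $u\in U$ and every $z\in G^R$.

Fix a bidder $i$ and a bundle $S$. Let $G$ be the group of $i$ at level $r$, and let $x_{r,u}(z)\in\{0,1\}$ indicate whether $(G,u,z)\in S$. Define $w^i(S)\in(\mathbb R^R)^U$ by

$$w^i(S)_u(j)=\sum_{r=1}^\ell\mathrm E_z\Big[x_{r,u}(z)\big(4^r\,\mathbf 1[z_j=i]-1\big)\Big],$$

where, at level $r$, the vector $z$ is uniform on $G^R$. With $\Pi$ the orthogonal projection onto $\mathcal H$, put

$$f_i(S)=\|\Pi\,w^i(S)\|^2.$$

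Since $w^i(S)$ is linear in $\chi_S$, this is a convex quadratic utility function. For fixed $m$, its coefficients are rational and computable in polynomial time.

In a yes-instance with labeling $\sigma$, give $(G,u,z)$ to the bidder $z_{\sigma(u)}$. Then $w^i(S_i)_u=\sum_r(1-4^{-r})\,\mathbf e_{\sigma(u)}$, so $w^i(S_i)\in\mathcal H$. Hence

$$\mathrm{OPT}\ge\tfrac9{16}\ell^2m.\tag{4.2}$$

We next consider a no-instance. For a bidder $i$ with bundle $S$, put

$$\mu_{r,u}=\mathrm E_z\,x_{r,u}(z),\qquad p_u=\sum_r4^r\mu_{r,u},\qquad p^i=\mathrm E_u\,p_u.$$

For a unit vector $h\in\mathcal H$, let $F_{r,u}(z)=\sum_jh_u(j)(4^r\mathbf 1[z_j=i]-1)$. The factors in parentheses are independent. They have mean $0$, second moment at most $4^r$ and fourth moment at most $4^{3r}$. Thus $\mathrm E\,F_{r,u}^4\le3\cdot4^{2r}|h_u|^4+4^{3r}|h_u|_4^4$. Hölder's inequality gives

$$\mathrm E_z[x_{r,u}F_{r,u}]\le\mu_{r,u}^{3/4}\Big(\tfrac43\,2^r|h_u|+m|h_u|_4\Big).$$

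Since $\mu_{r,u}\le\min\{1,4^{-r}p_u\}$, summing two geometric series, split at $2^r=\sqrt{p_u}$, yields

$$\sum_r2^r\mu_{r,u}^{3/4}\le\sum_r\min\{2^r,\ p_u^{3/4}2^{-r/2}\}\le6\sqrt{p_u}.$$

By the Cauchy–Schwarz inequality and Lemma 4.2,

$$\langle h,w^i(S)\rangle\le8\,\mathrm E_u\big[|h_u|\sqrt{p_u}\big]+\ell m\,\mathrm E_u|h_u|_4\le8\sqrt{p^i}+1.$$

Maximizing over $h$ gives $f_i(S)\le(8\sqrt{p^i}+1)^2\le128p^i+2$. For disjoint bundles, each of the $m/4^r$ groups of level $r$ contributes at most $4^r$ to $\sum_ip^i$. Hence $\sum_ip^i\le\ell m$, and

$$\mathrm{OPT}\le130\,\ell m.\tag{4.3}$$

The ratio of (4.3) to (4.2) is less than $232/\ell$. Adding bidders with zero utility handles other values of $m$, and we obtain the following.

**Theorem 4.3.** *There is a constant $C$ such that, for every sufficiently large fixed $m$, it is NP-hard to approximate* (CONV), *and hence* (NONNEG), *with ratio $C/\log m$.*

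### 4.2. Approximability

For convex functions, no cap is needed. Compute a feasible solution $\rho$ of $(\mathrm P_1)$ with at least half the optimal value. The characteristic vectors of an optimal partition $(O_i)$ are feasible, so

$$\mathrm{OPT}\le\beta+\tfrac12\sum_i\gamma_i(\chi_{O_i})\le\beta+\Gamma(\rho).\tag{4.4}$$

Put $J=\lceil\log_4m\rceil$. For each $i$, partition $V$ into the sets

$$V_{ij}=\{v\mid4^{-j-1}<\rho_i(v)\le4^{-j}\}\quad(0\le j<J),\qquad V_{iJ}=\{v\mid\rho_i(v)\le4^{-J}\}.$$

**Lemma 4.4.** *If $f_i$ is convex, then*

$$\gamma_i(\rho_i)\le(J+1)\sum_{j=0}^J4^{-j}\gamma_i(\chi_{V_{ij}})+(2J+4)\,b_i\cdot\rho_i.$$

*Proof.* Write $b_i(v)=|c_v|^2$ and $a_i(u,v)=2\langle c_u,c_v\rangle$ for $u\ne v$. Let $s_v,t_v$ attain $\gamma_i(\rho_i)$. Put $\bar s=\sum_vc_v\otimes s_v$ and $\bar t=\sum_vc_v\otimes t_v$. Then

$$\gamma_i(\rho_i)=2\langle\bar s,\bar t\rangle-2\sum_vb_i(v)\langle s_v,t_v\rangle\le|\bar s|^2+|\bar t|^2+2\,b_i\cdot\rho_i.$$

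On $V_{ij}$ we have $|s_v|\le2^{-j}$. By the Cauchy–Schwarz inequality and (G2),

$$|\bar s|^2\le(J+1)\sum_j\Big|\sum_{v\in V_{ij}}c_v\otimes s_v\Big|^2\le(J+1)\Big(\tfrac12\sum_j4^{-j}\gamma_i(\chi_{V_{ij}})+b_i\cdot\rho_i\Big).$$

The same bound holds for $|\bar t|^2$, and the claim follows. □

Apply Theorem 2.4, letting bidder $i$ use $\chi_{V_{ij}}$ with probability $4^{-j}/5$ for each $j$, and the zero vector with the remaining probability. If $v\in V_{ij}$, then $4^{-j}\le4\rho_i(v)+1/m$. Hence (2.2) holds, and the expected welfare is at least

$$\frac{c_0}5\sum_{i}\sum_{j}4^{-j}\gamma_i(\chi_{V_{ij}}).$$

The algorithm outputs the better of this partition and the partition of Lemma 2.2. Since $\sum_ib_i\cdot\rho_i\le\beta$, inequality (4.4) and Lemma 4.4 show that OPT is at most $O(J+1)$ times the expected welfare of the output.

**Theorem 4.5.** *The problem* (CONV) *has a randomized $\Omega(1/\log m)$-approximation algorithm. By Theorem 4.3, this ratio is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
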